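# The Price of Learning in Team Formation with Continuous Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform repeatedly divides $N$ workers of unknown skill into teams and sees one score per team: the skill of its weakest member or, in a second model, of its strongest. Earlier work on the regret of this problem treats teams of two and two skill levels. We determine the optimal regret per worker as $N\to\infty$, up to absolute constants, for every team size $k$ and every continuous skill distribution $F$, in both models.

In the Weakest Link model the answer is the cumulative residual entropy $\mathcal E(F)=\int \bar F\ln(1/\bar F)$, whatever the team size. A policy that does not know $F$, and does not use identified workers to explore, has regret at most $2\mathcal E(F)$. The constant 2 is best possible. For large teams every policy has regret at least $1.5\,\mathcal E(F)$, whereas revealing who was weakest in each team brings the optimum to $(1-o(1))\mathcal E(F)$. In the Strongest Link model the optimal regret over an infinite horizon is at most 4.63 times the regret of the first period.

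## 1 Introduction

A platform that staffs jobs with teams learns how each team performed, but seldom who was responsible. To find out, it must break up teams and form new ones, and every such experiment is run on a real job. How much output does this learning cost? And should workers whose skills are already known be diverted to test the others?

Johari, Kamble, Krishnaswamy and Li [JKKL18] posed these questions in a model where a team performs as well as its weakest member, or as its strongest. They study pairs of workers who are either good or bad. Eichhorn, Banerjee and Kempe [EBK22] developed the adversarial version and named team size two and binary types as the model's main restrictions.

We remove both restrictions at once. Teams have any size $k\ge2$, and skills are drawn from any continuous distribution $F$ on $[0,\infty)$ with finite mean. In the Weakest Link model the platform must now sort the whole workforce, although a random team clears a given skill level with probability exponentially small in $k$. It is not evident that the regret per worker stays bounded as $N$ or $k$ grows. Our bounds on its optimal value as $N\to\infty$ are as follows.

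| Setting | Lower bound | Upper bound |
|---|---|---|
| Weakest Link, every $k\ge2$ | $0.186\,\mathcal E(F)$ | $2\,\mathcal E(F)$ |
| Weakest Link, $k\ge k_0$ | $1.5\,\mathcal E(F)$ | $2\,\mathcal E(F)$ |
| Weakest Link, weakest member revealed | $(1-\sqrt{2/k})\,\mathcal E(F)$ | $\mathcal E(F)$ |
| Strongest Link, every $k\ge2$ | $\Delta_k(F)$ | $4.63\,\Delta_k(F)$ |

Here $k_0$ is an absolute constant, $\Delta_k(F)$ is the regret of a single random partition, and, with $\bar F=1-F$,
$$\mathcal E(F)=\int_0^\infty \bar F(s)\ln\frac1{\bar F(s)}\,ds .$$

*Weakest Link model.* The upper bound comes from a policy that we call Two Strikes. It shuffles the unidentified workers, identifies a worker when the same score follows her into a second team, and sorts those it has identified. The lower bounds hold for all policies, including those that know $F$ and explore in any way they like. So exploration with known workers is worth at most a constant factor. For large teams it saves at most a quarter of the regret, while being told who was responsible for each score saves at least a third.

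*Strongest Link model.* Here the whole cost of learning is comparable to the cost of the first period. For skills uniform on $[0,1]$, the regret per worker is of order $1/k^2$, against order 1 in the Weakest Link model. For heavy tails the models differ further. Strongest Link regret is always bounded, but Weakest Link regret is bounded if and only if a worker's skill $\theta$ satisfies $\mathrm E[\theta\ln^+\theta]<\infty$.

*Organization of the paper.* Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat the two payoff structures, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Related Work

The model and the objective come from [JKKL18]. For pairs with Bernoulli($p$) skills and Weakest Link payoffs, that paper shows that regret $\frac34(1-p)$ is optimal among *non-learning* policies, which keep known good workers away from unknown ones. It also shows that such policies are asymptotically optimal as $p\to1$ and suboptimal for $p<1/3$. For Strongest Link payoffs it compares two specific policies. The paper [EBK22] gives optimal or near-optimal bounds against an adaptive adversary for all symmetric payoffs of two binary types. We know of no published regret bounds for this model with continuous skills. Our Lemma 11 develops the swapping argument behind the non-learning lower bound of [JKKL18]. Testing workers against known weak ones, as we do in Section 5, appears in both papers.

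Rank-one matching bandits [SYC+21, GR22] have real-valued types, but teams are pairs and payoffs are noisy products. Kleinberg and Raghu [KR15] select a single team using individual tests. Best-of-$K$ and $k$-max bandits [SJR16, WCV23] field a single team per period. What we call attribution is the value-index feedback of [WCV23]. In our problem every worker is employed in every period, so workers known to be good are scarce. Our Weakest Link lower bounds rest on this scarcity.

The functional $\mathcal E$ was introduced as a measure of information by Rao, Chen, Vemuri and Wang [RCVW04]. Identifying an item as the intersection of two pools is a standard idea in group testing [PS94]. Bounding the speed of a front by an exponential moment is familiar from branching processes [Kin75].

## 3 The Model

1. **Workers and types.** There are $N=nk$ workers, with $k\ge2$ fixed. Their skills $\theta_i$ are i.i.d. from a continuous distribution $F$ on $[0,\infty)$ with finite mean. In particular, skills are almost surely distinct.

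2. **Decisions.** In each period $t=1,2,\dots$ the platform chooses a partition $A(t)$ of the workers into $n$ teams of size $k$.

3. **Feedback model.** The platform earns and observes the score $P(S)$ of each team $S$. This is $\min_{i\in S}\theta_i$ in the Weakest Link model and $\max_{i\in S}\theta_i$ in the Strongest Link model. In the variant *with attribution*, the platform is also told which member set the score. There is no attribution unless we say so.

4. **Policies.** A policy $\phi$ maps past observations and an independent random seed to the next partition. It may depend on $N$, $k$ and $F$.

5. **Objective.** Let $\mathrm{OPT}(\theta)$ be the largest total score of a partition. Define
$$\mathrm{Regret}_N(\theta,\phi)=\frac1N\,\mathrm E\sum_{t\ge1}\Big(\mathrm{OPT}(\theta)-\sum_{S\in A(t)}P(S)\Big),$$
with the expectation over the seed. Let $\mathrm{Regret}_N(\phi)$ be its mean over $\theta$, and let $R_N^*=\inf_\phi\mathrm{Regret}_N(\phi)$. We write $a\le R^*\le b$ to mean $a\le\liminf_N R^*_N\le\limsup_N R^*_N\le b$.

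### 3.1 A decomposition of regret into levels

For $s\ge0$, let $M_s$ be the number of workers with skill above $s$. Let $Z_t(s)$ be the number of teams that score above $s$ in period $t$.

**Lemma 1.** *The loss $\mathrm{OPT}(\theta)-\sum_{S\in A(t)}P(S)$ equals*
$$\int_0^\infty\big(\lfloor M_s/k\rfloor-Z_t(s)\big)\,ds\qquad\text{and}\qquad\int_0^\infty\big(\min(M_s,n)-Z_t(s)\big)\,ds$$
*in the Weakest Link and Strongest Link models, respectively. Both integrands are nonnegative.*

We call the integrand the *regret at level $s$*. Let $r_N(s,\phi)$ be its expected sum over all periods, divided by $N$, and let $r(s)=\liminf_N\inf_\phi r_N(s,\phi)$. By Fatou's lemma, lower bounds on $r(s)$ integrate to lower bounds on $R^*$.

## 4 Weakest Link

Let $\kappa_k\in(0,1)$ solve $\kappa(1-\ln\kappa)=1-1/k$. This sequence is increasing and $\kappa_2>0.186$. Since $1/k=\int_{\kappa_k}^1\ln(1/u)\,du\ge(1-\kappa_k)^2/2$, we also have $\kappa_k\ge1-\sqrt{2/k}$.

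**Theorem 2.** *In the Weakest Link model:*

1. *For every $k\ge2$ and every $F$, $\ \kappa_k\,\mathcal E(F)\le R^*\le2\,\mathcal E(F)$.*
2. *There is an absolute constant $k_0$ such that $R^*\ge\frac32\mathcal E(F)$ for every $k\ge k_0$ and every $F$.*
3. *No constant smaller than 2 gives an upper bound in part 1 for all $k$ and $F$.*

The sum $\mathcal E(F)+\mathrm E[\theta]=\int_0^1\bar F^{-1}(u)\ln(1/u)\,du$ is the $L\log L$ norm of $\theta$. It is finite exactly when $\mathrm E[\theta\ln^+\theta]<\infty$ [BS88, Chapter 4]. This gives the criterion for bounded regret stated in the introduction.

**Regret in the Weakest Link model.** Let $\mu(v)=\mathrm E[\theta-v\mid\theta>v]$. A worker of skill $v$ who is placed with random stronger teammates holds the team about $\mu(v)$ below their average skill. For continuous $F$, we have $\mathcal E(F)=\mathrm E[\mu(\theta)]$ [AZ07]. The upper bound thus amounts to each worker holding back a team twice. The binary bound of [JKKL18] has the same form, since there $\mathrm E[\mu(\theta)]=1-p$ if we set $\mu(1)=0$.

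**Learning in the Weakest Link model.** A score shows that every member of the team has at least that skill, and that one member has exactly that skill. If two teams have the same score and exactly one common member, the score is her skill. We then call her *identified*.

**Inevitability of regret.** A platform could hope to speed up the sorting by using its best proven workers to test everyone else. The next result limits what any such scheme can achieve.

**Proposition 3 (A lower bound for every policy).** *Let $p=\bar F(s)\in(0,1)$. Then $r(s)\ge\kappa_k\,p\ln(1/p)$, even with attribution.*

The idea is as follows. To field many teams above a level, the platform must first have brought many workers above that level for the first time. Each such crossing carries a fixed hazard that the worker's skill lies just at that level. With time discounted, this becomes a differential inequality for the distribution of scores.

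**Two Strikes.** The policy forms teams by listing the workers and cutting the list into consecutive blocks of $k$.

1. *Main phase.* While at least $2k^2$ workers are unidentified, list them in a fresh uniformly random order. Follow them with the identified workers in decreasing order of skill.
2. *Final phase.* Let $B$ consist of the unidentified workers and the $k$ best identified ones (all of them, if there are fewer). While $|B|>k$, choose $k+1$ workers in $B$ and field each of their $k$-subsets, one per period. This reveals the weakest of them and her skill, and she is deleted from $B$. In these periods, list the chosen subset first, then the rest of $B$, then everyone else in decreasing order.
3. When $|B|=k$, list $B$ and then everyone else in decreasing order, forever.

In the main phase at most one team mixes identified and unidentified workers, and the final phase involves $O(k^2)$ workers. Apart from these, the policy is non-learning in the sense of [JKKL18].

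**Proposition 4 (Upper bound for Two Strikes).** *For every $N$ and every vector $\theta$ of distinct nonnegative skills with empirical distribution $F_\theta$,*
$$\mathrm{Regret}_N(\theta,\text{Two Strikes})\le2\,\mathcal E(F_\theta)+\frac{6k^2\ln N+9k^4}{N}\max_i\theta_i .$$
*The policy reaches an optimal partition after at most $4k\ln N+3k^3$ periods in expectation.*

### 4.1 Learning vs. non-learning policies for large teams

Without attribution, a new score leaves several workers under suspicion. The platform can resolve the suspicion, which usually means suffering that score again. Or it can leave the suspects in teams that score no higher, which wastes their skill. The next two results quantify this dilemma at low and high levels.

**Proposition 5.** *Let $0<\varepsilon\le1/3$ and $k\ge\varepsilon^{-2}$. If $x=\ln(1/\bar F(s))\in(0,\varepsilon^3]$, then $r(s)\ge(2-9\varepsilon-\sqrt{6\varepsilon})\,x$.*

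**Proposition 6.** *For every $x_0>0$ there is $k_1$, depending only on $x_0$, with the following property. If $k\ge k_1$ and $p=\bar F(s)\in(0,e^{-x_0}]$, then $r(s)\ge\frac32\,p\ln(1/p)$.*

Together they show that for large teams Two Strikes is within a factor $4/3$ of optimal, for all $F$ simultaneously.

### 4.2 The value of attribution

With attribution, a worker is identified the first time she sets a score. Call the resulting policy One Strike.

**Theorem 7.** *In the Weakest Link model with attribution, $\kappa_k\,\mathcal E(F)\le R^*\le\mathcal E(F)$. The upper bound is attained by One Strike.*

Since $\kappa_k\to1$, the cumulative residual entropy is the exact limiting cost of sorting a workforce into large teams with attribution. Exploring with known workers then has asymptotically no value.

## 5 Strongest Link

**Regret in the Strongest Link model.** An optimal partition places the best $n$ workers in different teams. At a high level $s$, regret arises when two workers above $s$ share a team. At a low level, it arises when a team has no worker above $s$.

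**Inevitability of regret.** The first partition is chosen with no information. Its regret per worker tends to
$$\Delta_k(F)=\int_0^\infty d(\bar F(s))\,ds,\qquad d(p)=\min\Big(p,\frac1k\Big)-\frac{1-(1-p)^k}{k}.$$
For uniform skills, $\Delta_k=\frac{k-1}{2k^2(k+1)}$, while $\mathcal E=\frac14$. At low levels $d$ is exponentially small in $k$, so a policy that matches $\Delta_k$ has very little room to experiment there.

### 5.1 The Anchoring algorithm

Choose $q_N$ with $\bar F(q_N)=(1+n^{-1/3})/k$. Call a worker *strong* if her skill exceeds $q_N$, and *weak* otherwise. The algorithm has a parameter $J$. It keeps a *pool*, which initially contains everyone.

1. Run $J$ epochs of two periods each. In each period, partition the pool uniformly at random.
   - A pool worker becomes an *anchor* if her two teams meet only in her and have the same score, above $q_N$.
   - She is *cleared* if one of her teams scores at most $q_N$.
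   - At the end of the epoch, each anchor leaves the pool with $k-1$ randomly chosen cleared workers. This *anchored team* is then repeated.
2. Run one testing period. For each pool worker, dissolve one anchored team and give her its $k-1$ cleared members. Group the displaced anchors arbitrarily. The skill of every strong worker is now known.
3. Place the best $n$ workers in different teams forever.

If a step is infeasible, or there are fewer than $n$ strong workers, the algorithm *fails*. It then runs the mirror image of the final phase of Two Strikes on all workers. For $n\ge2$ this finds the best $n$ within $(k+1)N$ periods.

**Theorem 8.** *Let $\alpha=\int_0^1(1-u/k)^{2k-2}\,du$. In the Strongest Link model, for every $k\ge2$ and every $F$,*
$$\Delta_k(F)\le R^*\le\frac2\alpha\,\Delta_k(F)\le\frac4{1-e^{-2}}\,\Delta_k(F)\le4.63\,\Delta_k(F).$$

The pool shrinks by a factor $1-\alpha$ per epoch. The proof shows that a random team from the pool never does worse, at any level, than a team in the first period.

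## 6 Conclusion

With continuous skills, the cost of learning in each model is governed by one explicit functional of the skill distribution, at every team size. For Weakest Link payoffs, a prior-free policy that shuffles the unknown workers and sorts the rest is within a constant factor of optimal. For large teams, attributing outcomes to individuals lowers regret below what any exploration scheme can reach without it.

We have not found the exact constant without attribution, which may depend on $F$, and we have not optimized $k_0$. Our upper bounds use exact scores and distinct skills, so they do not cover the binary model. Coarse ratings, noise, and payoffs set by an intermediate order statistic are not treated here.

## A Proofs of all results

### Proof of Lemma 1

The total score in period $t$ is $\int_0^\infty Z_t(s)\,ds$. In the Weakest Link model $Z_t(s)\le\lfloor M_s/k\rfloor$, with equality for all $s$ if the workers are sorted. In the Strongest Link model $Z_t(s)\le\min(M_s,n)$, with equality for all $s$ if the best $n$ workers are in different teams. ∎

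### Proof of Proposition 3

We first set up notation for Propositions 3, 5 and 6.

The variables $X_i=\ln(1/\bar F(\theta_i))$ are i.i.d. Exp(1). Almost surely, they are ordered as the $\theta_i$ are, and a team's smallest $X_i$ determines its score. Also $\theta_i>s$ if and only if $X_i>x$, where $e^{-x}=p=\bar F(s)$. We therefore measure skills and scores on the $X$ scale.

- A *trial* is a pair $(t,S)$ with $S\in A(t)$. Its score is $Y=\min_{i\in S}X_i$.
- The *record* $L_i(t)$ is the highest score of a team containing $i$ in periods up to $t$, with $L_i(0)=0$.
- For a trial $(t,S)$ and $y\ge0$, let $c(y)=|\{j\in S:L_j(t-1)\le y\}|$.
- A worker is *exposed* once she has been the weakest member of a trial.
- A trial is *new* if its weakest member was not exposed before, and *old* otherwise. Different new trials have different scores.

Let $\mathcal F_t$ be generated by the seed and by the scores and weakest members of all trials up to period $t$. With or without attribution, $A(t)$ is $\mathcal F_{t-1}$-measurable.

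**Lemma 9.** *For a trial $(t,S)$, let $a$ be the smallest skill of a previously exposed member, or $\infty$ if there is none. Given $\mathcal F_{t-1}$,*
$$\Pr(Y>y)=e^{-\int_0^yc}\,\mathbf 1\{y<a\},\qquad\Pr(\text{new},\,Y\in dy)=c(y)\Pr(Y>y)\,dy.\tag{1}$$
*Moreover,*
$$\sum_{S\in A(t)}c(y)\mathbf 1\{Y>y\}=|\{i:L_i(t-1)\le y<L_i(t)\}|.\tag{2}$$

*Proof.* Fix the seed. A vector of distinct skills produces a given history of scores and weakest members exactly when $X_j=L_j(t-1)$ for exposed $j$ and $X_j>L_j(t-1)$ for all other $j$. Hence, given $\mathcal F_{t-1}$, the unexposed workers have independent skills $L_j(t-1)+\mathrm{Exp}(1)$.

For $y<a$ this gives $\Pr(Y>y)=\prod_{j\in S}e^{-(y-L_j(t-1))^+}=e^{-\int_0^yc}$. The trial is new exactly when $Y<a$, and (1) follows. Both sides of (2) count the workers whose record passes $y$ in period $t$. ∎

Fix $\beta\in(0,1)$ and put $K=k(1-\beta)$. For a quantity $f$ attached to each trial, define the discounted average
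$$\langle f\rangle=\frac KN\,\mathrm E\sum_{t\ge1}\beta^{t-1}\sum_{S\in A(t)}f(t,S).$$
Then $\langle1\rangle=1$. Let $G(y)=\langle\mathbf 1\{Y>y\}\rangle$.

**Lemma 10.** *If $G(x)\le p\delta$ for all $N$ and all policies, then $r(s)\ge\dfrac{p\ln(1/\delta)}{k\ln(1/\beta)}$.*

*Proof.* Let $h_t=k\,\mathrm E[Z_t(s)]/(Np)\in[0,1]$. The hypothesis says that $(1-\beta)\sum_t\beta^{t-1}h_t\le\delta$.

Put $H_t=\sum_{u\le t}(1-h_u)\le t$. Since $z\mapsto1-\beta^z$ is concave,
$$\beta^{H_{t-1}}-\beta^{H_t}\ge\beta^{t-1}(1-\beta)(1-h_t).$$
Summing over $t\le T$ gives $\beta^{H_T}\le\beta^T+\delta$. By Lemma 1, $r_N(s,\phi)\ge(p/k)H_T-T/N$. Let $N\to\infty$ and then $T\to\infty$. ∎

We now prove the proposition. Fix $y$, and let $\tau_i$ be the first period with $L_i(\tau_i)>y$. A trial in period $t$ with $Y>y$ consists of $k$ workers with $\tau_i\le t$. Using (2),
$$G(y)\le\frac{K}{Nk}\,\mathrm E\sum_i\frac{\beta^{\tau_i-1}}{1-\beta}=\frac1N\,\mathrm E\sum_i\beta^{\tau_i-1}=\frac1K\big\langle c(y)\mathbf 1\{Y>y\}\big\rangle.$$
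Counting only new trials and using (1), we get for $h>0$
$$G(y)-G(y+h)\ge\int_y^{y+h}\big\langle c(v)\mathbf 1\{Y>v\}\big\rangle\,dv\ge Kh\,G(y+h).$$
Iterating from $G(0)=1$ and letting $h\to0$ gives $G(x)\le e^{-Kx}=p\cdot p^{K-1}$. By Lemma 10,
$$r(s)\ge\frac{1-\beta-1/k}{\ln(1/\beta)}\;p\ln\frac1p.$$
At $\beta=\kappa_k$ the fraction equals $\kappa_k$. ∎

### Proof of Proposition 4

Fix $\theta$. Give a worker two *lives* if she has never been the weakest member of a team. Give her one if she has been but is unidentified, and none if she is identified. Lives never increase.

*Wasted teams.* Consider a period of the main phase with $U$ unidentified workers, and condition on the past. Call the first $\lfloor U/k\rfloor$ teams *random*. Each is a uniform $k$-subset of the unidentified workers.

Call a random team *wasted* if its weakest member $i$ has been weakest before, and it contains another member of the first team in which she was. A random team that is not wasted costs its weakest member a life.

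Suppose $b$ unidentified workers are stronger than $i$. Then at most $(k-1)\binom{b-1}{k-2}$ subsets are wasted teams with weakest member $i$. Summing over $b\le U-1$ gives at most $(k-1)\binom{U-1}{k-1}=\frac{k(k-1)}U\binom Uk$ subsets. So the expected number of wasted teams in the period is at most $k-1$.

*Duration.* Let $T$ be the length of the main phase. Let $\Lambda_t\in[U,2U]$ be the total number of lives at the start of period $t$. As $U\ge2k^2$, its expected decrease is at least
$$\lfloor U/k\rfloor-(k-1)\ge\frac U{2k}\ge\frac{\Lambda_t}{4k}.$$
Hence $\mathrm E[\Lambda_t\mathbf 1\{T\ge t\}]\le2Ne^{-(t-1)/4k}$. Since $\Lambda_t\ge8$ on $\{T\ge t\}$, we get $\Pr(T\ge t)\le\frac N4e^{-(t-1)/4k}$. If $N<8$ then $T=0$. Otherwise
$$\mathrm E[T]\le1+4k\big(\ln(N/4)+1\big)\le4k\ln N.$$

*Regret in the main phase.* Fix a level $s$ with $M=M_s\ge1$. Call a worker *good* if her skill exceeds $s$ and *bad* otherwise. Call a team bad if it has a bad member. The regret at level $s$ is at most $1/k$ times the number of good workers in bad teams.

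Let $\Phi_t$ be the total number of lives of bad workers, so $\Phi_1=2(N-M)$. At most $M$ good workers and at least $\Phi_t/2$ bad workers are unidentified. So the fraction $\gamma_t$ of good workers among the unidentified satisfies
$$\gamma_t\le\frac M{M+\Phi_t/2}.\tag{3}$$
The expected contribution of a random team to the regret bound is
$$\gamma_t-\Pr(\text{all members good})\le\gamma_t\Pr(\text{team bad}).$$
Each bad random team that is not wasted lowers $\Phi$. Among the teams that are not random, at most two contain both good and bad workers. So the conditional expected regret at level $s$ in period $t$ is at most
$$\gamma_t\,\mathrm E[\Phi_t-\Phi_{t+1}\mid\text{past}]+k+1.$$
By (3), along every path,
$$\sum_{t\le T}\gamma_t(\Phi_t-\Phi_{t+1})\le\int_0^{2(N-M)}\frac{M\,du}{M+u/2}=2M\ln\frac NM.$$
The main phase therefore contributes at most $2M\ln(N/M)+6k^2\ln N$ at level $s$.

*Final phase.* The best $k$ workers start in $B$ and are never deleted, and all skills outside $B$ are known. So the last partition is optimal. The phase has at most $2k^2(k+1)\le3k^3$ periods. In each, at most $2k+1$ teams meet $B$, and at most one other team contains both good and bad workers. The phase thus contributes at most $9k^4$ at level $s$.

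There is no regret at levels $s\ge\max_i\theta_i$. Integrating over $s$ and dividing by $N$ finishes the proof. ∎

### Proof of Proposition 5

We return to the notation of Proposition 3. For a new trial $(t,S)$, call the members of $C=\{j\in S:L_j(t-1)\le Y\}$ its *candidates*. Write $c=|C|=c(Y)$, and let $I\in C$ be the weakest member. The following lemma is the only place where the absence of attribution is used.

**Lemma 11.** *To each new trial $(t,S)$ one can attach times $t_j\in\{t+1,\dots,\infty\}$, $j\in C$, such that $I$ is uniform on $C$ given $Y$, $C$ and $(t_j)_{j\in C}$, and:*

*(i) if $t_I<\infty$, then period $t_I$ contains an old trial with score $Y$;*

*(ii) every $j\in C$ has $L_j(u)=Y$ for $t\le u<\min(t_j,t_I)$.*

*Proof.* Condition on $\mathcal F_{t-1}$, on the skills outside $S$, and on the trial being new with $Y=y$. This fixes everything the platform has seen through period $t$.

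By the product law in the proof of Lemma 9, each candidate has hazard rate 1 at $y$. So $I$ is uniform on $C$. Given $I$, the other candidates have independent skills $y+\mathrm{Exp}(1)$, and the remaining members keep their independent laws. Replace $X_I$ by a fresh draw of $y+\mathrm{Exp}(1)$. The resulting vector $X'$ is independent of $I$.

Continue the policy from the history through period $t$, with the same seed, but compute all later scores from $X'$. (Extend the policy arbitrarily to impossible histories.) Let $t_j$ be the first period after $t$ in which $j$'s team scores above $y$ in this fictitious run. These times are independent of $I$.

A team has different scores under $X$ and $X'$ exactly when it contains $I$ and its fictitious score exceeds $y$. Its true score is then $y$. So the two runs have the same scores before period $t_I$ and the same teams through period $t_I$. Both claims follow. ∎

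Let $T_1=\lceil\varepsilon^2k\rceil\le2\varepsilon^2k$ and $T_2=\lceil\varepsilon k\rceil\le2\varepsilon k$. Take $N$ so large that $T_2\le\varepsilon Nx$, and fix a policy. Let $D$ be the expected number of trials with $t\le T_2$ and $Y\le x$. By Lemma 1 and $1-p\le x$,
$$N\,r_N(s,\phi)\ge D-T_2\Big(\frac{N(1-p)}k+1\Big)\ge D-3\varepsilon Nx.\tag{4}$$
If $D>3Nx$ we are done, so assume $D\le3Nx$. A worker with $L_i(T)\le x$ has sat in $T$ trials with $Y\le x$. Hence
$$\mathrm E\,|\{i:L_i(T)\le x\}|\le\frac{3kNx}T\qquad(1\le T\le T_2).\tag{5}$$

Write $[f]$ for the expected sum of $f$ over new trials with $t\le T_1$ and $Y\le x$. By (1), (2), (5) and $x\le\varepsilon^3$,
$$[1]=\int_0^x\mathrm E\,|\{i:L_i(T_1)>y\}|\,dy\ge(1-3\varepsilon)Nx.$$
There are $nT_1$ trials in these periods, so (1) also gives $[1/c]\le nT_1x\le2\varepsilon^2Nx$.

Let $\rho$ be the fraction of a trial's candidates with $t_j>T_2$. With conditional probability $\rho$ we have $t_I>T_2$, and then these $c\rho$ candidates have $L_j(T_2)=Y$. New trials have different scores, so no worker is counted twice. By (5), $[c\rho^2]\le3Nx/\varepsilon$. Cauchy–Schwarz gives
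$$[\rho]\le\sqrt{[1/c]\,[c\rho^2]}\le\sqrt{6\varepsilon}\,Nx.$$

With conditional probability $1-\rho$ we have $t_I\le T_2$, and then the score $Y$ occurs again by period $T_2$. Therefore $D\ge[2-\rho]\ge(2-6\varepsilon-\sqrt{6\varepsilon})Nx$, and (4) completes the proof. ∎

### Proof of Proposition 6

Take $\beta=1-k^{-2/3}$, so that $K=k^{1/3}$, and let $\lambda=1.51K$. In this proof $o(1)$ refers to $k\to\infty$ and is uniform in everything else. Define
$$w_t=\frac1N\,\mathrm E\sum_ie^{\lambda L_i(t)},\qquad W=(1-\beta)\sum_{t\ge1}\beta^{t-1}w_t,\qquad Q=\langle e^{\lambda Y}\mathbf 1_{\rm new}\rangle.$$
Every record is at most the $k$-th largest skill, which exceeds $y$ with probability at most $\binom Nke^{-ky}$. For large $k$ we have $\lambda<k$, so the $w_t$ are bounded and $W$ is finite. We will bound $W$ by an absolute constant.

By (2) and (1),
$$w_t-w_{t-1}=\frac1N\int_0^\infty\lambda e^{\lambda y}\,\mathrm E\sum_{S\in A(t)}c(y)\mathbf 1\{Y>y\}\,dy=\frac\lambda N\,\mathrm E\sum_{S\in A(t)}e^{\lambda Y}\mathbf 1_{\rm new}.$$
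Multiplying by $\beta^{t-1}$ and summing, with $w_0=1$, gives
$$W-1=1.51\,Q.\tag{6}$$

For a new trial, let $z_j=\beta^{t_j-t}$, and now put $\rho=\frac1c\sum_{j\in C}(1-z_j)$. Lemma 11(i), averaged over $I$, gives
$$\langle e^{\lambda Y}\mathbf 1_{\rm old}\rangle\ge\langle(1-\rho)e^{\lambda Y}\mathbf 1_{\rm new}\rangle.\tag{7}$$
By Lemma 11(ii), the periods in which the candidates have record $Y$ contribute to $W$ at least
$$\frac{\beta^{t-1}e^{\lambda Y}}N\sum_{j\in C}\big(1-\max(z_j,z_I)\big).$$
Different new trials account for disjoint contributions. The last sum is at least $\sum_j(1-z_j)(1-z_I)$, whose average over $I$ is $c\rho^2$. Thus
$$\langle c\rho^2e^{\lambda Y}\mathbf 1_{\rm new}\rangle\le KW.\tag{8}$$

Define
$$\pi(c)=\max_{0\le v\le1}\Big(\frac v2-\frac{cv^2}{12\lambda}\Big)\le\frac{3\lambda}{4c},\qquad\Psi=e^{\lambda Y}\Big(\frac12+\pi(c)\mathbf 1_{\rm new}\Big).$$
By (7) and then (8),
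$$Q\le\Big\langle e^{\lambda Y}\Big(\frac12+\frac\rho2\mathbf 1_{\rm new}\Big)\Big\rangle\le\langle\Psi\rangle+\frac{KW}{12\lambda}.\tag{9}$$
It remains to bound $\Psi$ for a single team of arbitrary composition.

**Lemma 12.** *For every trial $(t,S)$,*
$$\mathrm E[\Psi\mid\mathcal F_{t-1}]\le\big(e^{-1/2}+o(1)\big)\,\frac1k\sum_{j\in S}e^{\lambda L_j(t-1)}.$$

*Proof.* Condition on $\mathcal F_{t-1}$. Let $m=\lceil k^{2/3}\rceil$, and let $y_0$ be the $m$-th smallest of the members' records. The average on the right is at least $(1-m/k)e^{\lambda y_0}$. So it suffices to show that $\mathrm E[\Psi]\le(1+o(1))e^{-1/2}e^{\lambda y_0}$.

Let $g$ solve $g'=g+3((1-g)^+)^2$ with $g(0)=\frac12$. It is increasing and reaches 1 at
$$u^*=\int_{1/2}^1\frac{dv}{v+3(1-v)^2}\ge\frac12.$$
The inequality is Jensen's, since the denominator has average 1 on $[\frac12,1]$. The function $e^{-u}g(u)$ is nondecreasing and equals $e^{-u^*}$ from $u^*$ on.

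For $y\le y_0$ put $V(y)=e^{\lambda y}g(\lambda(y_0-y))$. Then
$$\tfrac12e^{\lambda y}\le V(y)\le e^{-1/2}e^{\lambda y_0},\qquad-V'(y)=3\lambda e^{\lambda y}\big((1-g)^+\big)^2,$$
where $g$ is evaluated at $\lambda(y_0-y)$. For any $c\ge0$, $v\in[0,1]$ and $g\ge\frac12$,
$$c\Big(\frac12+\frac v2-g\Big)-\frac{(cv)^2}{12\lambda}\le cv(1-g)-\frac{(cv)^2}{12\lambda}\le3\lambda\big((1-g)^+\big)^2.$$
Maximizing over $v$ gives
$$c\,e^{\lambda y}\big(\tfrac12+\pi(c)\big)\le c\,V(y)-V'(y).$$

Let $b=\min(a,y_0)$, with $a$ as in Lemma 9. Put $c=c(y)$ in the last inequality, multiply by $e^{-\int_0^yc}$, and integrate over $[0,b]$. By (1),
$$\mathrm E[\Psi\mathbf 1\{Y<b\}]+\Pr(Y\ge b)\,V(b)\le V(0)\le e^{-1/2}e^{\lambda y_0}.$$
It is now enough to check that $\mathrm E[\Psi\mid Y\ge b]\le(1+o(1))V(b)$.

- If $a\le y_0$, then $Y\ge b$ means that the trial is old with $Y=b$. So $\Psi=\frac12e^{\lambda b}\le V(b)$.
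- If $a>y_0$, then $c(y)\ge m$ for $y\ge b=y_0$. Given $Y\ge b$, the excess $Y-b$ is stochastically at most an exponential variable of rate $m$, and a new trial has $c\ge m$. So
$$\mathrm E[\Psi\mid Y\ge b]\le e^{\lambda b}\,\frac m{m-\lambda}\Big(\frac12+\frac{3\lambda}{4m}\Big)=(1+o(1))V(b).$$

This proves the lemma. ∎

Records never decrease, so Lemma 12 gives $\langle\Psi\rangle\le(e^{-1/2}+o(1))W$. With (6) and (9),
$$W-1\le\Big(1.51\,e^{-1/2}+\frac1{12}+o(1)\Big)W.$$
Since $1.51e^{-1/2}+\frac1{12}<0.9992$, we have $W\le2000$ for all large $k$, whatever $N$ and the policy.

After a trial, each member's record is at least $Y$. Hence $\langle e^{\lambda Y}\rangle\le W$, and so $G(x)\le2000\,e^{-\lambda x}$. Lemma 10 gives
$$r(s)\ge p\,\frac{(1.51K-1)x-\ln2000}{k\ln(1/\beta)}.$$
Finally, $k\ln(1/\beta)=(1+o(1))K$ and $K\to\infty$. So for large $k$ the right side is at least $\frac32px$ for all $x\ge x_0$. ∎

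### Proof of Theorem 2

*Part 1.* The lower bound is Proposition 3, integrated over $s$.

For the upper bound, assume $\mathcal E(F)<\infty$ and take expectations in Proposition 4. Since $p\ln(1/p)$ is concave, $\mathrm E[\mathcal E(F_\theta)]\le\mathcal E(F)$. Also
$$\frac{\ln N}N\,\mathrm E\max_i\theta_i\le\int_0^\infty\ln N\cdot\min\big(1/N,\bar F(s)\big)\,ds.$$
The integrand tends to zero. For $N\ge3$, it is at most $\bar F\ln(1/\bar F)$ where $\bar F\le1/e$, and at most 1 on the remaining bounded set. So the error term vanishes by dominated convergence.

*Part 2.* Take $\varepsilon=1/100$, so that $2-9\varepsilon-\sqrt{6\varepsilon}>3/2$. Apply Proposition 5 at levels with $x\le\varepsilon^3$, noting that $x\ge p\ln(1/p)$. Apply Proposition 6 with $x_0=\varepsilon^3$ at the other levels, and integrate.

*Part 3.* Let $F$ be uniform on $[1,1+\varepsilon^4]$ with probability $e^{-\varepsilon^3}$, and uniform on $[0,\varepsilon^4]$ otherwise. Then $\mathcal E(F)\le\varepsilon^3+2\varepsilon^4$. Every level in $(\varepsilon^4,1)$ has $x=\varepsilon^3$. For $k\ge\varepsilon^{-2}$, Proposition 5 gives
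$$R^*\ge(1-\varepsilon^4)(2-9\varepsilon-\sqrt{6\varepsilon})\,\varepsilon^3.$$
The ratio of this bound to $\varepsilon^3+2\varepsilon^4$ tends to 2 as $\varepsilon\to0$. ∎

### Proof of Theorem 7

The lower bound is again Proposition 3. For the upper bound, repeat the proof of Proposition 4 with one life per unidentified worker. No team is wasted, and the bounds on the duration and the final phase still hold. Inequality (3) becomes $\gamma_t\le M/(M+\Phi_t)$, with $\Phi_1=N-M$. The main term is therefore
$$\int_0^{N-M}\frac{M\,du}{M+u}=M\ln\frac NM.$$
Take expectations as in the proof of Theorem 2. ∎

### Proof of Theorem 8

*Lower bound.* The first partition is independent of the skills, so $\mathrm E[Z_1(s)]=n(1-F(s)^k)$. Also $\mathrm E[\min(M_s,n)]/N\to\min(\bar F(s),1/k)$. Lemma 1 gives $r(s)\ge d(\bar F(s))$.

For the upper bound we analyze Anchoring. On $[0,1]$ we have $e^{-u}\le(1-u/k)^{k-1}\le1-u/2$. Hence
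$$\frac{1-e^{-2}}2\le\alpha\le\frac7{12}.$$
Fix $J$ with $(k+1)(1-\alpha)^J<1$, and let $N\to\infty$. Say that an event is *overwhelming* if its complement has probability smaller than every power of $1/N$.

*Evolution of the pool.* Let the pool have $km_j$ workers after $j$ epochs. By the Chernoff bound, it is overwhelming that the total number of strong workers lies in $[n,n+2n^{2/3}]$. Every anchored team has exactly one strong member, so the pool then has $m_j+o(n)$ strong workers. We show by induction that, overwhelmingly, each epoch is feasible and $m_j=(1-\alpha)^jn+o(n)$.

Condition on the pool and its skills, and write $m=m_j$. A strong worker with $um$ pool members above her becomes an anchor with probability $(1-u/k)^{2k-2}+o(1)$. So for every $h$ up to the number of strong pool workers, the expected number of anchors among the best $h$ is
$$m\int_0^{h/m}(1-u/k)^{2k-2}\,du+o(n).\tag{10}$$
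A weak worker is cleared with probability $1-\big(1-(1-1/k)^{k-1}\big)^2+o(1)$. The limit is at least $1-(1-1/e)^2>0.6$.

We use the bounded differences inequality for permutations [McD89]. Suppose a function of two independent uniform permutations of at most $N$ items changes by at most $\ell$ under any transposition. Then it deviates from its mean by more than $v$ with probability at most $2\exp(-v^2/(4N\ell^2))$.

Each of the counts above has $\ell\le2k$. So, overwhelmingly, all are within $n^{2/3}$ of their means. There are then $\alpha m+o(n)$ anchors and more than $0.6(k-1)m$ cleared workers. As $\alpha<0.6$, the epoch is feasible, and $m_{j+1}=(1-\alpha)m+o(n)$.

The testing period is feasible by the choice of $J$. Hence it is overwhelming that the algorithm does not fail.

*Cost of failure.* Whether the algorithm fails is determined by the seed, the ranking of the workers, and the number of strong workers. Given these, $\sum_i\theta_i$ has mean at most $N\,\mathrm E[\theta\mid\theta>q_N]\le Nk\,\mathrm E[\theta]$. The periods after a failure therefore add at most $(k+1)Nk\,\mathrm E[\theta]\Pr(\text{fail})=o(1)$ to the regret per worker.

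*High levels.* Fix $s$ with $p=\bar F(s)\le1/k$. All workers above $s$ are strong. The regret at level $s$ is at most
$$M_s-Z_t(s)=\sum_{S\in A(t)}\big(|\{i\in S:\theta_i>s\}|-1\big)^+,$$
and anchored teams contribute nothing to this sum.

Let $p_j$ be the fraction of the pool above $s$ after $j$ epochs. The integrand in (10) is decreasing and $h/m\le1+o(1)$, so (10) is at least $\alpha h-o(n)$. Thus workers above $s$ leave the pool at least as fast as the pool shrinks. Overwhelmingly, $p_j\le p+o(1)$ for all $j\le J$.

A random pool team contributes $kp_j-1+(1-p_j)^k+o(1)$ in expectation. This is increasing in $p_j$, so it is at most $k\,d(p)+o(1)$.

*Low levels.* Fix $s$ with $p=\bar F(s)>1/k$, so that $s<q_N$ for large $N$. The regret at level $s$ is at most the number of teams with no member above $s$. No anchored team is of this kind.

During the epochs, the algorithm's choices depend on a weak worker's skill only through the fact that she is weak. So, given the teams and the set of weak workers, the weak skills are i.i.d. from $F$ conditioned on $[0,q_N]$.

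A random pool team is entirely weak with probability $(1-1/k)^k+o(1)$. It then has no member above $s$ with probability $(F(s)/F(q_N))^k$. The product is $F(s)^k+o(1)=k\,d(p)+o(1)$.

*Total.* At every level, the $J$ epochs contribute per worker at most
$$\frac1N\sum_{j<J}2(1-\alpha)^jn\cdot k\,d(p)+o(1)\le\frac2\alpha\,d(p)+o(1).$$
In the testing period, only $k(k+1)m_J$ workers are outside anchored teams. The regret at a level is at most this number, and also at most $M_s$. So that period contributes at most $\min\big(p,(k+1)(1-\alpha)^J\big)+o(1)$.

For every $N$, these $2J+1$ periods together contribute at most $(2J+1)\bar F(s)$, which is integrable. By the reverse Fatou lemma,
$$\limsup_NR_N^*\le\frac2\alpha\,\Delta_k(F)+\int_0^\infty\min\big(\bar F(s),(k+1)(1-\alpha)^J\big)\,ds.$$
The last integral tends to zero as $J\to\infty$. ∎
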